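\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[round]{natbib}
\usepackage[toc,page]{appendix}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textit{\textbf{Step #1:}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\allowdisplaybreaks

\begin{document}

\title{Estimating the Noise Level in Convex Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex regression can be regularized by minimizing a penalty subject to a bound on the mean squared residual. The ideal bound is the mean square of the unobserved errors. In this paper, we determine how accurately it can be estimated from $n$ observations of a Lipschitz convex function of $d$ variables. Under a uniform random design and sub-Gaussian, possibly heteroscedastic errors, the minimax rate is
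\[n^{-\frac{7d+24}{(d+4)(d+6)}}\]
for every $d$. Up to logarithmic factors, the rate is the same for iid Gaussian errors. We also find the minimax exponent for the least favorable fixed design. Convexity is as good as two bounded derivatives for estimating the function itself, but these results show that it is polynomially weaker for estimating the noise. In particular, the error variance is estimable at the rate $n^{-1/2}$ if and only if $d\le 7$. For these $d$, we construct an asymptotically normal estimator that requires no condition on the design. As an application, we obtain a fully data-driven version of the estimator of Lim (2025) that attains the minimax rate for $d\le3$.
\end{abstract}

\section{Introduction}

In convex regression, one observes $(X_1,y_1),\dots,(X_n,y_n)$ with $X_i\in\Omega=[0,1]^d$ and
\[y_i=f_0(X_i)+\eps_i ,\]
where the errors have mean zero and $\E\eps_i^2=\sigma^2$. The unknown function $f_0$ belongs to the set $\mathcal F$ of continuous convex functions on $\Omega$ for which $J(f)=\operatorname{ess\,sup}_\Omega|\nabla f|_\infty$ is finite.

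The least squares fit is too steep near the boundary of $\Omega$. Two remedies are to add a multiple of $J(f)$ to the criterion, which is Problem (A) of \cite{Lim2025}, and to impose a bound on $J(f)$, which is Problem (B). Both have a parameter that is hard to choose. \cite{Lim2025} therefore proposed
\[
\mbox{(C):}\qquad \min_{f\in\mathcal F}\ J(f)\qquad\mbox{subject to}\qquad \frac1n\sum_{i=1}^n(y_i-f(X_i))^2\le s_n .
\]
Here the parameter has a clear target. The smallest $s_n$ for which $f_0$ is feasible is
\[s_n^\circ=\frac1n\sum_{i=1}^n\eps_i^2 .\]
The case for Problem (C) is that this number can be learned from the data. The existing theory, however, takes $\sigma^2$ as known and sets $s_n=\sigma^2+c\sqrt{\log n/n}$. It gives a suboptimal rate for $d\le3$, and \cite{Lim2025} asks whether a better $s_n$ would repair this.

This leads to a more basic question: \emph{how well can $s_n^\circ$ and $\sigma^2$ be estimated when $f_0$ is known only to be convex with bounded slopes?} The answer matters beyond Problem (C). Tests and confidence sets need the noise level, and in productivity analysis, estimates of inefficiency are computed from moments of convex regression residuals \citep{KK2012}.

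There is a natural guess. Lipschitz convex functions have the same order of metric entropy as functions with bounded second derivatives \citep{Bronshtein1976}, and the same minimax risk $n^{-4/(d+4)}$. For the latter class, $\sigma^2$ is estimable at the rate $n^{-1/2}$ up to $d=8$. Beyond that, the rate is $n^{-8/(d+8)}$ under a known random design and $n^{-4/d}$ on a grid. We show that none of these three statements carries over to convex functions.

The reason is that a convex function can hide creases. Let $h=n^{-1/(d+4)}$. The data allow us to divide $\Omega$ into about $h^{-d}$ cells on which $f_0$ is typically within $h^2$ of an affine function, but they reveal almost nothing about its shape inside a cell. Suppose that we split each cell into $t^{-d}$ pieces and pool the residuals of linear fits on the pieces. The stochastic error is of order $(ht)^{-d/2}/n$. For a smooth function the bias is $h^4t^4$. A crease, however, meets a fraction $t$ of the pieces and leaves residuals of size $h^2t$ on them, so the bias is $h^4t^3$. The two errors balance at $t=t_1$ below. If there may be no more pieces than observations, we must take $t=t_2$:
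\begin{equation}\label{scales}
t_1=h^{d/(d+6)},\qquad t_2=\max\{t_1,h^{4/d}\}.
\end{equation}
The resulting rates are
\begin{equation}\label{rates}
r_n=h^4t_1^3=n^{-\frac{7d+24}{(d+4)(d+6)}},\qquad
\bar r_n=h^4t_2^3=\begin{cases} r_n,& d\le7,\\ n^{-\frac3d-\frac1{d+4}},& d\ge8.\end{cases}
\end{equation}
We prove that these rates can be attained and that no estimator improves their exponents.

\paragraph{Literature Review.} Rates for estimating $f_0$ are studied by \cite{HW2016}, \cite{KGGS2024}, \cite{KP2022} and \cite{Wang2026}. The last paper shows that the worst-case risk of least squares is of order $\sqrt{\log n/n}$ for $d=4$ and $n^{-2/d}$ for $d\ge5$. The mean squared residual of that fit falls below $s_n^\circ$ by at least its in-sample loss, which makes it a poor estimate of the noise in these dimensions. \cite{MW2000} proposed a degrees-of-freedom correction for shape-restricted fits. We know of no earlier minimax rate for the noise level under convexity.

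Under smoothness assumptions the problem is well studied. See \cite{Spokoiny2002} and \cite{CLW2009} for fixed designs, \cite{Robins2008,Robins2009} and \cite{Shen2020} for random designs, and \cite{AL2026} and \cite{DMRW2026} for unknown rough design densities. A member of $\mathcal F$ has only one derivative in the H\"older sense, so these results guarantee the rate $n^{-1/2}$ only for $d\le4$. That sparse irregularities call for estimators that are not quadratic in the data was shown for Besov bodies by \cite{CL2005}.

Our proofs use several known ideas. One pilot estimator is the upper edge of a multiscale confidence region, in the spirit of \cite{Dumbgen2003} and \cite{DKM2009}. \cite{KP2022} use related local constraints on simplices. Our cover by ellipsoids is a counterpart of the covers by Macbeath regions in \cite{Arya2022}. We obtain it from the logarithmic Laplace transform, as used by \cite{Klartag2006} and \cite{BE2015}. The projection $U$-statistic follows \cite{Laurent1996} and \cite{Robins2008}. The lower bounds use binary responses as in \cite{Robins2009}, moment matching as in \cite{LNS1999}, and random ridge functions as in the turning bands method of \cite{Matheron1973}.

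\paragraph{Main Contributions of This Paper.}
\begin{enumerate}
\item[(1)] Minimax Rates: Under a uniform random design, the minimax rate for $s_n^\circ$ is exactly $r_n$. For iid Gaussian errors it is $r_n$ up to logarithmic factors. Under the least favorable fixed design it is $\bar r_n$ up to logarithmic factors.
\item[(2)] The Critical Dimension: For $d\le7$ and every design, $\sigma^2$ can be estimated to first order as well as by the mean square of the true errors. For $d\ge8$, the rate $n^{-1/2}$ is unattainable, even with Gaussian errors and a known uniform design.
\item[(3)] A Data-Driven Problem (C): With an estimated $s_n$, Problem (C) attains the rates known for Problems (A) and (B), without knowledge of $\sigma^2$ or $J(f_0)$. For $d\le3$, no deterministic $s_n$ that keeps $f_0$ feasible does so.
\end{enumerate}

\paragraph{Organization of This Paper.} Section \ref{sec:construction} constructs the estimators, Section \ref{sec:main} states the main results, and Section \ref{sec:conclusions} lists the questions that remain. Proofs are in the appendices.

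\paragraph{Notation and Definitions.} We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$ with Lebesgue measure, and $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$. Let $\mathcal F_M=\{f\in\mathcal F: \sup|f|\le M,\ J(f)\le M\}$. Let $\mathcal L$ be the set of convex functions on $\R^d$ whose subgradients lie in $[-1,1]^d$. Every member of $\mathcal F_1$ extends to a member of $\mathcal L$, namely the supremum of its tangent planes at interior points, and we identify it with this extension. For an ellipsoid or box $E$, the set $3E$ is its dilation by the factor $3$ about its center. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. The numbers $h,t_1,t_2,r_n,\bar r_n$ are as above.

\section{Construction of the Estimators}\label{sec:construction}

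The estimators rest on three propositions, proved in Appendices \ref{app:cover} and \ref{app:approx}. The first supplies cells that follow the curvature of a given convex function.

\begin{proposition}\label{prop:cover}
Let $g\in\mathcal L$ and $0<\eta\le1$. Then $\Omega$ can be covered by at most $C\eta^{-d/2}$ ellipsoids $E_j$ with the following properties.
\begin{enumerate}
\item[(a)] There are affine functions $l_j$ with $|g-l_j|\le\eta$ on $3E_j$.
\item[(b)] Each $E_j$ has diameter at most $\sqrt\eta$, and $3E_j\subset[-1,2]^d$.
\item[(c)] No point lies in more than $C$ of the sets $3E_j$.
\end{enumerate}
\end{proposition}

The second gives a linear smoother that nearly reproduces all convex functions on an arbitrary design.

\begin{proposition}\label{prop:matrix}
Let $x_1,\dots,x_N\in\Omega$ and $0<t\le1$, and write $\mathbf f=(f(x_1),\dots,f(x_N))^\T$. There is a symmetric matrix $A$ with $0\preceq A\preceq I$ and $\tr A\le Ct^{-d}$ such that $A\mathbf f=\mathbf f$ for every affine $f$, and
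\[\mathbf f^\T(I-A)\mathbf f\le CNt^3\qquad\mbox{for every } f\in\mathcal L .\]
\end{proposition}

The third shows that the convex functions near a given one lie close to a single linear space.

\begin{proposition}\label{prop:space}
Let $g\in\mathcal F_1$ and $0<\sqrt\eta\le t\le1$. There is a linear space $V$ of bounded functions on $\Omega$, with $g\in V$ and $\dim V\le C\eta^{-d/2}t^{-d}$, such that
\[\inf_{v\in V}\|f-v\|^2\le Ct^3\bigl(\|f-g\|^2+\eta^2\bigr)\qquad\mbox{for every } f\in\mathcal F_1 .\]
\end{proposition}

Both estimators take as input a bound $M$ on the scale of the signal and the noise. We describe them for $M=1$. In general, one applies them to the $y_i/M$ and multiplies the result by $M^2$.

Both split the indices into sets $I_1$ and $I_2$ of sizes $n_1$ and $n_2$. A pilot $g$ is computed from $I_1$ and is used to estimate $n_2^{-1}\sum_{i\in I_2}\eps_i^2$. The roles of the two sets are then exchanged, and the two estimates are averaged with weights $n_2/n$ and $n_1/n$. Arbitrary choices are made measurably, and an undefined estimate is set to zero.

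\paragraph{The Estimator $\hat s_n$ for an Arbitrary Design.} Split the indices by independent fair coin tosses. Let $N_1(E)$ be the number of $i\in I_1$ with $X_i\in E$. Let $\mathcal C$ be the set of $f\in\mathcal L$ such that
\begin{equation}\label{test}
\sum_{i\in I_1:\,X_i\in E}(f(X_i)-y_i)\le c_d\sqrt{N_1(E)\log n}\qquad\mbox{for every ellipsoid }E,
\end{equation}
where $c_d$ is a large constant depending only on $d$. The pilot is $g=\sup_{f\in\mathcal C}f$, which belongs to $\mathcal L$ when $I_1$ is nonempty.

Apply Proposition \ref{prop:cover} to $g$ with $\eta_n=(\log n/n)^{2/(d+4)}$. Assign each $i\in I_2$ to the first $E_j$ that contains $X_i$. For each $j$, map $E_j$ affinely onto the ball inscribed in $\Omega$, and apply Proposition \ref{prop:matrix} with $t=t_2$ to the images of the points assigned to $E_j$. Let $A$ be the resulting block diagonal matrix. With $\mathbf y=(y_i)_{i\in I_2}$, the estimate is
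\begin{equation}\label{est1}
\frac{\mathbf y^\T(I-A)\mathbf y}{\tr(I-A)} .
\end{equation}

\paragraph{The Estimator $\tilde s_n$ for a Known Design Distribution $P$.} Take $n_1=\lfloor n/2\rfloor$. By \cite{Bronshtein1976}, for $0<\eta\le1$ the class $\mathcal F_1$ has an $\eta$-net in the supremum norm with at most $\exp(C\eta^{-d/2})$ elements. The pilot $g$ is the least squares fit over such a net with $\eta=h^2$. Take $V$ from Proposition \ref{prop:space} with $\eta=h^2$ and $t=t_1$. Let $\Pi(x,x')$ be the kernel of the orthogonal projection onto $V$ in $L^2(P)$. With $Z_i=y_i-g(X_i)$, the estimate is
\begin{equation}\label{est2}
\frac1{n_2}\sum_{i\in I_2}Z_i^2-\frac1{n_2(n_2-1)}\sum_{i,j\in I_2,\ i\ne j}Z_i\,\Pi(X_i,X_j)\,Z_j .
\end{equation}

\section{Main Results}\label{sec:main}

We use assumption A1 together with one of A2 and A3.
\begin{enumerate}
\item[A1.] $f_0\in\mathcal F_M$.
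\item[A2.] The $X_i$ are arbitrary points of $\Omega$, either fixed or independent of the errors. The errors are iid with mean zero, variance $\sigma^2$, and $\E\exp(\eps_1^2/M^2)\le2$.
\item[A3.] The pairs $(X_i,y_i)$ are iid. The law $P$ of $X_1$ is known and has a density bounded away from zero and infinity. Moreover, $\E[\eps_1|X_1]=0$ and $\E[\exp(\eps_1^2/M^2)|X_1]\le2$. In this case $\sigma^2=\E\var(\eps_1|X_1)$.
\end{enumerate}

Our first theorem gives the upper bounds. It is proved in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $n\ge4$.
\begin{enumerate}
\item[(a)] Under A1 and A2, $\ \E\min\{|\hat s_n-s_n^\circ|,M^2\}\le CM^2\,\bar r_n\log n$.
\item[(b)] Under A1 and A3, $\ \E|\tilde s_n-s_n^\circ|\le CM^2r_n$, where $C$ also depends on the bounds on the density.
\end{enumerate}
\end{theorem}

The next theorem gives the lower bounds. It is proved in Appendix \ref{app:lower}. We take $M=4$; other values follow by rescaling the responses.

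\begin{theorem}\label{thm:lower}
Let $\vartheta$ denote either $s_n^\circ$ or $\sigma^2$. There is $c>0$ such that
\[\liminf_{n\to\infty}\ \inf_{T}\ \sup\ \mathbb P\bigl(|T-\vartheta|\ge c\,e_n\bigr)\ge\frac14\]
in each of the following cases. The infimum is over all estimators, and the supremum is over $f_0\in\mathcal F_4$ and the stated error laws.
\begin{enumerate}
\item[(a)] The design is iid uniform, the errors satisfy A3, and $e_n=r_n$.
\item[(b)] The design is iid uniform, the errors are iid $N(0,\sigma^2)$ with $\sigma^2\in[1,2]$ and independent of the design, and $e_n=r_n(\log n)^{-6}$.
\item[(c)] The design is the grid $\{1/m,2/m,\dots,1\}^d$ with $n=m^d$, the errors are as in (b), and $e_n=\bar r_n(\log n)^{-6}$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\caption{The exponent $\alpha$ in the rate $n^{-\alpha}$}\label{tab}
\smallskip
\begin{tabular}{lcccccccc}
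\toprule
$d$&1&2&3&4&5&6&7&8\\
\midrule
$r_n$&31/35&19/24&5/7&13/20&59/99&11/20&73/143&10/21\\
$\bar r_n$&31/35&19/24&5/7&13/20&59/99&11/20&73/143&11/24\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} lists the exponents. Both exceed $1/2$ when $d^2<4d+24$, that is, for $d\le7$. Both are below $1/2$ for $d\ge8$. This determines the critical dimension for $\sigma^2$. The remaining two theorems are proved in Appendix \ref{app:cons}.

\begin{theorem}\label{thm:sigma}
\begin{enumerate}
\item[(a)] Under A1 and A3 with uniform $P$, the minimax risk $\inf_T\sup\E|T-\sigma^2|$ is of exact order $M^2(n^{-1/2}+r_n)$.
\item[(b)] Let $d\le7$. Fix $f_0$ and the error law, assume A1 and A2 for some unknown $M$, and compute $\hat s_n$ with $\log n$ in place of $M$. Then, for every sequence of designs, $\sqrt n(\hat s_n-\sigma^2)$ converges in law to $N(0,\var(\eps_1^2))$.
\item[(c)] Let $d\ge8$. No estimator satisfies $T-\sigma^2=\mathcal O_p(n^{-1/2})$ uniformly over the models in any one of the three cases of Theorem \ref{thm:lower}.
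\end{enumerate}
\end{theorem}

We now return to Problem (C). Let $\hat f_n$ be any solution, defined arbitrarily if the problem is infeasible. The rates that \cite{Lim2025} gives for Problems (A) and (B) are
\[\delta_n^2=n^{-4/(d+4)}\ \ (d\le3),\qquad \delta_n^2=n^{-1/2}\log n\ \ (d=4),\qquad \delta_n^2=n^{-2/d}\ \ (d\ge5).\]

\begin{theorem}\label{thm:C}
Fix $f_0$ and the error law, and assume A1 and A2 for some unknown $M$.
\begin{enumerate}
\item[(a)] Let $s_n=\hat s_n+n^{-4/(d+4)}$, where $\hat s_n$ is computed with $\log n$ in place of $M$. Then $f_0$ is feasible with probability tending to one, and $\|\hat f_n-f_0\|_n^2=\mathcal O_p(\delta_n^2)$.
\item[(b)] Let $d\le3$ and let the $X_i$ be iid. Suppose that $\var f_0(X_1)>0$ and $\var(\eps_1^2)>0$. If $s_n$ is deterministic and $f_0$ is feasible with probability tending to one, then $\sqrt n\,\|\hat f_n-f_0\|_n^2\to\infty$ in probability.
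\end{enumerate}
\end{theorem}

\begin{remark}
For $d\le3$, an estimated bound is thus better than any bound built from the true $\sigma^2$ that keeps $f_0$ feasible. The estimate follows the fluctuation of $s_n^\circ$, which is of order $n^{-1/2}$, and a constant cannot. Part (a) does not use the full strength of Theorem \ref{thm:upper}: any estimate of $s_n^\circ$ with error $o_p(n^{-4/(d+4)})$ would serve.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have determined the minimax exponents for the noise level in convex regression, under a known random design and under the least favorable fixed design. They are set by creases that are too faint to locate, and they place the last parametric dimension at seven. Three questions remain.
\begin{enumerate}
\item[(1)] For iid Gaussian errors, our upper and lower bounds differ by a power of $\log n$.
\item[(2)] For $d\ge8$, iid errors and an unknown random design, we show only that the exponent lies between those of $\bar r_n$ and $r_n$.
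\item[(3)] The estimators were built to attain the rates. We have not studied their computation or their behavior in small samples.
\end{enumerate}

\begin{appendices}

\section{Proof of Proposition \ref{prop:cover}}\label{app:cover}

\step{1} We recall a fact on log-concave laws. Every upper semicontinuous log-concave density on $\R^d$ with mean zero and identity covariance is bounded by $Ce^{-c|v|_2}$ \citep{KS2016}. It has two consequences.

First, every mode has norm at most $C$, because the maximum of the density is at least $c$ by Chebyshev's inequality.

Second, there is $\omega_0\in(0,1]$, depending only on $d$, with the following property. If the density is multiplied by $e^{\xi^\T v}$ with $|\xi|_2\le\omega_0$ and renormalized, then the new mean has norm at most $1$ and the new covariance lies between $I/2$ and $2I$. Indeed, $|e^{\xi^\T v}-1|\le|\xi|_2|v|_2e^{|\xi|_2|v|_2}$, so the moments of order at most two change by at most $C|\xi|_2$ for small $\xi$.

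\step{2} We define a local norm. Let $Q=[-1,2]^d$, $g^*(p)=\max_{x\in Q}\{p^\T x-g(x)\}$, and
\[G(x)=\log\int_{[-1,1]^d}e^{(p^\T x-g^*(p))/\eta}\,dp+\frac{|x|_2^2}{2\eta}.\]
Let $\mu_x$ be the log-concave law on $[-1,1]^d$ with density proportional to the integrand. Denote its mean by $p_x$ and its covariance by $\Sigma_x$. Then
\[\nabla G(x)=(p_x+x)/\eta,\qquad H_x:=\nabla^2G(x)=\Sigma_x/\eta^2+I/\eta .\]
Put $|z|_x=(z^\T H_xz)^{1/2}$ and $E(x,\omega)=\{x':|x'-x|_x\le\omega\}$.

Let $x\in\Omega$ and $x'\in E(x,\omega_0)$. Then $|x'-x|_2\le\sqrt\eta\,|x'-x|_x\le1$, so $x'\in Q$. In the coordinates that standardize $\mu_x$, the law $\mu_{x'}$ is the tilt of $\mu_x$ by $\xi=\Sigma_x^{1/2}(x'-x)/\eta$, and $|\xi|_2\le\omega_0$. Step 1 gives
\begin{equation}\label{slow}
\tfrac12\Sigma_x\preceq\Sigma_{x'}\preceq2\Sigma_x,\qquad \tfrac12H_x\preceq H_{x'}\preceq2H_x,\qquad|\Sigma_x^{-1/2}(p_{x'}-p_x)|_2\le1 .
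\end{equation}
For every $p$ we have $p^\T x'-g^*(p)\le g(x')$, with equality if $p$ is a subgradient of $g$ at $x'$. Every such subgradient is therefore a mode of $\mu_{x'}$. By Step 1 and (\ref{slow}), it satisfies $|\Sigma_x^{-1/2}(p-p_x)|_2\le C_1$. Integrating along a segment, we get
\[|g(x+z)-g(x)-p_x^\T z|\le C_1|\Sigma_x^{1/2}z|_2\le C_1\eta|z|_x\qquad\mbox{for }|z|_x\le\omega_0 .\]
Fix $\omega=\min\{\omega_0,1/C_1\}/3$. Then (a) and (b) hold for every ellipsoid $E(x,\omega)$ with $x\in\Omega$.

\step{3} We select the cover. By (\ref{slow}), the integral of $\sqrt{\det H}$ over $E(x,\omega/3)$ is at least $c$ for each $x\in\Omega$. The map $\nabla G$ is injective and sends $Q$ into $\eta^{-1}[-2,3]^d$. Hence
\[\int_Q\sqrt{\det H_x}\,dx\le3^{d/2}\Bigl(\int_Q\det H_x\,dx\Bigr)^{1/2}\le C\eta^{-d/2}.\]
So any disjoint family of sets $E(x_j,\omega/3)$ with $x_j\in\Omega$ has at most $C\eta^{-d/2}$ members. Take a maximal family and put $E_j=E(x_j,\omega)$.

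For $x\in\Omega$, the set $E(x,\omega/3)$ meets some $E(x_j,\omega/3)$. By (\ref{slow}), $H_{x_j}\preceq4H_x$, so $|x-x_j|_{x_j}\le2\omega/3+\omega/3$. Thus the $E_j$ cover $\Omega$.

Finally, if $x'\in3E_j$, then (\ref{slow}) shows that $E(x_j,\omega/3)$ lies in $E(x',5\omega)$ and fills at least a fraction $c$ of its volume. Disjointness gives (c). \qed

\section{Proofs of Propositions \ref{prop:matrix} and \ref{prop:space}}\label{app:approx}

\paragraph{Proof of Proposition \ref{prop:matrix}.} Let $\mathcal A$ be the set of symmetric matrices that fix affine vectors and satisfy $0\preceq A\preceq I$ and $\tr A\le Ct^{-d}$. Let $\mathcal M$ be the convex hull of $\{\mathbf f\mathbf f^\T:f\in\mathcal L,\ f(0)=0\}$. Both sets are compact and convex. By the minimax theorem, it suffices to find, for each $S\in\mathcal M$, some $A\in\mathcal A$ with $\tr((I-A)S)\le CNt^3$.

Write $S=\E\,\mathbf f\mathbf f^\T$ for a random $f\in\mathcal L$ that takes finitely many values. Its mean $\bar f=\E f$ belongs to $\mathcal L$. Apply Proposition \ref{prop:cover} to $\bar f$ with $\eta=t^2$, and assign each $x_i$ to one ellipsoid containing it. Let $A$ be the orthogonal projection onto the vectors that are affine on each group. Its rank is at most $Ct^{-d}$, so $A\in\mathcal A$.

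Let $E$ be one of the ellipsoids, with center $z$. Let $e_f$ be $f$ minus a tangent plane of $f$ at $z$. For $x\in E$,
\[0\le e_f(x)\le Ct,\qquad e_f(x)\le e_f(x)+e_f(2z-x)=f(x)+f(2z-x)-2f(z).\]
The last expression is linear in $f$, so its mean is at most $4t^2$ by Proposition \ref{prop:cover}(a). Hence $\E e_f(x)^2\le Ct^3$. Since $\mathbf f^\T(I-A)\mathbf f\le\sum_ie_f(x_i)^2$, the claim follows. \qed

\paragraph{Proof of Proposition \ref{prop:space}.} There are two steps.

\step{1} For every ellipsoid $E$, we construct a space $V_E$ of dimension at most $Ct^{-d}$, containing the affine functions, such that
\begin{equation}\label{onecell}
\inf_{v\in V_E}\int_E(\psi-v)^2\le Ct^3\int_{3E}\psi^2\qquad\mbox{for every convex $\psi$ on $3E$.}
\end{equation}
By affine invariance we may take $E$ to be the unit ball. The Lipschitz constant of $\psi$ on $E$ is at most $C\int_{3E}|\psi|$ \citep[Section 6.3]{EG1992}. It therefore suffices to bound the left side by $Ct^3$ for $\psi\in\mathcal L$.

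Take the cubes of a grid of mesh $t$ that meet $E$, and let $V_E$ consist of the functions that are affine on each cube. On a cube with center $z$, let $e$ be $\psi$ minus a tangent plane at $z$. Then $0\le e\le Ct$ on the cube. The cube lies in the convex hull of the points $z\pm dt\,\mathbf e_k$, where the $\mathbf e_k$ are the coordinate vectors. Since $e$ is convex and nonnegative, its supremum over the cube is at most
\[\sum_{k=1}^d\bigl\{\psi(z+dt\,\mathbf e_k)+\psi(z-dt\,\mathbf e_k)-2\psi(z)\bigr\}.\]
Along a row of cubes in direction $k$, the $k$th terms telescope to at most $Ct$. There are at most $Ct^{1-d}$ rows. The sum of $\int e^2$ over the cubes is thus at most $Ct^d\cdot t\cdot t^{2-d}=Ct^3$.

\step{2} We cover $\Omega$ by ellipsoids whose dilations stay inside $\Omega$. Partition $(0,1)$ into the two halves of each interval $[2^{-k-1},2^{-k}]$, $k\ge1$, and their mirror images about $1/2$. Products of these intervals are boxes $B$. The sets $3B$ lie in $\Omega$ and have bounded overlap, and the volumes satisfy $\sum_B|B|^a<\infty$ for every $a>0$.

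The boxes with $|B|<\eta^4$ have total volume at most $\eta^{7/2}\sum_B|B|^{1/8}\le Ct^3\eta^2$. On them we approximate $f$ by zero.

Rescale each remaining box to $\Omega$. This keeps $g$ in $\mathcal L$. Apply Proposition \ref{prop:cover} with $\eta_B=\eta|B|^{-1/4}\le1$, and map the ellipsoids back. Their total number is at most $C\eta^{-d/2}\sum_B|B|^{d/8}\le C\eta^{-d/2}$. Each dilated ellipsoid $3E$ lies in the corresponding $3B$, so these sets have bounded overlap. With the affine functions $l_E$ of that proposition,
\[\sum_E\int_{3E}(f-l_E)^2\le C\|f-g\|^2+C\sum_B\eta_B^2|B|\le C\bigl(\|f-g\|^2+\eta^2\bigr).\]
Partition the union of the remaining boxes into sets $S_E\subset E$. Let $V$ be spanned by $g$ and the functions $v\mathbf 1_{S_E}$ with $v\in V_E$. Applying (\ref{onecell}) to $\psi=f-l_E$ and summing completes the proof. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

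By scaling, let $M=1$. By symmetry, it suffices to compare (\ref{est1}) and (\ref{est2}) with $s'=n_2^{-1}\sum_{i\in I_2}\eps_i^2$. Since $n=h^{-d-4}$ and $t_1^{d+6}=h^d$, we have
\begin{equation}\label{balance}
n^{-1}(ht)^{-d/2}\le h^4t^3\qquad\mbox{for }t\ge t_1,\mbox{ with equality at }t=t_1 .
\end{equation}
Steps 1--5 prove (a). In them we condition on the design, and we may assume that $n$ is large.

\step{1} We define a good event. Let $N(E)$ be the number of all design points in $E$. Ellipsoids form a Vapnik--Chervonenkis class, so they cut out at most $n^C$ subsets of the design. Sub-Gaussian tail bounds and a union bound show that, for $c_d$ large, with probability at least $1-C/n$ every ellipsoid satisfies
\begin{equation}\label{good}
\Bigl|\sum_{i\in I_1:\,X_i\in E}\eps_i\Bigr|\le c_d\sqrt{N_1(E)\log n},\qquad N(E)\le4N_1(E)+C\log n,
\end{equation}
and $n_1,n_2\ge n/4$. This event does not involve the errors in $I_2$. Its complement contributes at most $C/n\le C\bar r_n$ to the bound, so we work on the event from now on.

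By (\ref{good}), $f_0\in\mathcal C$, so $u=g-f_0\ge0$ on $\R^d$. For $0<\eta\le1$, (\ref{test}) and (\ref{good}) also give
\begin{equation}\label{few}
f\in\mathcal C\ \mbox{ and }\ f-f_0\ge\eta\mbox{ on }E\quad\Longrightarrow\quad N(E)\le C\eta^{-2}\log n .
\end{equation}
Taking $E\supset\Omega$ in (\ref{test}) and (\ref{good}), we see that $\min_\Omega(f-f_0)\le1$ for every $f\in\mathcal C$. Hence $u\le1+2d$ on $\Omega$.

\step{2} We prove a comparison inequality. Suppose that $|g-l|\le\eta$ on $3E$ with $l$ affine, and let $f\le g$ be convex. The function $\psi=l+\eta-f$ is concave, and $0\le g-f\le\psi\le g-f+2\eta$ on $3E$. For $x\in3E$ and $x'\in E$, the point $z=(3x'-x)/2$ lies in $3E$, and $x'=x/3+2z/3$. Thus $\psi(x')\ge\psi(x)/3$, which gives
\begin{equation}\label{harnack}
\sup_{3E}(g-f)\le\sup_{3E}\psi\le3\inf_E(g-f)+6\eta .
\end{equation}

\step{3} We bound the error of the pilot. Fix $0<\eta\le1$ and take the cover of Proposition \ref{prop:cover} for $g$ and $\eta$. Suppose that $u(x)>36\eta$ at a point $x\in E_j$. By (\ref{harnack}) with $f=f_0$, we have $u>10\eta$ on $E_j$. Choose $f\in\mathcal C$ with $f(x)\ge g(x)-\eta$. By (\ref{harnack}) again, $g-f\le9\eta$ on $E_j$. Thus $f-f_0\ge\eta$ on $E_j$, and (\ref{few}) applies. Summing over $j$,
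\[\#\{i:u(X_i)>36\eta\}\le C\eta^{-2-d/2}\log n .\]
Since $u$ is bounded, integration of this tail bound gives
\begin{equation}\label{pilot}
\|u\|_n^2\le C\eta_n^2+\frac{C\log n}{n}\,\eta_n^{-d/2}\le C\eta_n^2 .
\end{equation}

\step{4} We bound the bias. Now let the $E_j$ be the ellipsoids used by the estimator. Put $\Lambda_j=3\inf_{E_j}u+6\eta_n$. By (\ref{harnack}), the convex function $f_0-l_j-\eta_n$ takes values in $[-\Lambda_j,0]$ on $3E_j$. In the coordinates in which $E_j$ is the ball inscribed in $\Omega$, its subgradients on $E_j$ therefore have norm at most $\Lambda_j$. So it agrees on $E_j$ with $\Lambda_j$ times a member of $\mathcal L$.

Let $\mathbf f_0=(f_0(X_i))_{i\in I_2}$, and let $N_j$ be the number of points assigned to $E_j$. Each block of $I-A$ annihilates affine vectors. Proposition \ref{prop:matrix} and (\ref{pilot}) give
\[b:=\mathbf f_0^\T(I-A)\mathbf f_0\le Ct_2^3\sum_jN_j\Lambda_j^2\le Cnt_2^3\bigl(\|u\|_n^2+\eta_n^2\bigr)\le Cn\bar r_n\log n .\]

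\step{5} We bound the stochastic error. Since $(ht_2)^{-d}\le n$, the trace $k=\tr A$ satisfies
\[k\le C\eta_n^{-d/2}t_2^{-d}=C(\log n)^{-d/(d+4)}(ht_2)^{-d}\le n_2/2 .\]
With $\eps=(\eps_i)_{i\in I_2}$, the difference between (\ref{est1}) and $s'$ is
\[\frac{b+2\eps^\T(I-A)\mathbf f_0+\eps^\T\{(k/n_2)I-A\}\eps}{n_2-k}.\]
Condition on the split and on the responses in $I_1$. The linear term has second moment at most $Cb$, because $(I-A)^2\preceq I-A$. The matrix in the quadratic term has trace zero and squared Frobenius norm at most $k$, so that term has second moment at most $Ck$. The expected absolute error is thus at most $C(b+\sqrt b+\sqrt k)/n$. Step 4 and (\ref{balance}) prove (a).

\step{6} We turn to (b), and write $\|\cdot\|_P$ for the norm of $L^2(P)$. For $f$ in the net, the variable $Y_f=(y_1-f(X_1))^2-\eps_1^2$ has mean $\|f-f_0\|_P^2$. It satisfies $\E|Y_f|^k\le C^kk!\,\|f-f_0\|_P^2$ for $k\ge2$. By Bernstein's inequality, with probability at least $1-e^{-x}$, the average of $Y_f$ over $I_1$ is within
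\[\tfrac12\|f-f_0\|_P^2+C(h^{-d}+x)/n\]
of its mean for every $f$ in the net. Comparing $g$ with the net point nearest to $f_0$ and integrating over $x$, we get $\E\|g-f_0\|_P^2\le Ch^4$.

Condition on the observations in $I_1$, and now put $u=f_0-g$. The first term of (\ref{est2}) minus $s'$ is the average of $u(X_i)^2+2u(X_i)\eps_i$. It has mean $\|u\|_P^2$ and variance at most $C\|u\|_P^2/n$. The $U$-statistic has mean $\|\Pi u\|_P^2$. Since $\E[Z_i^2|X_i]\le C$ and $\E\,\Pi(X_i,X_j)^2\le\dim V$, Hoeffding's formula bounds its variance by $C\|u\|_P^2/n+C\dim V/n^2$.

Because $g\in V$, the difference of the two means is $\inf_{v\in V}\|f_0-v\|_P^2$. Proposition \ref{prop:space} now bounds the expected absolute error by
\[C\bigl\{t_1^3h^4+h^2n^{-1/2}+n^{-1}(ht_1)^{-d/2}\bigr\}.\]
The middle term equals $n^{-1}h^{-d/2}$, so (\ref{balance}) proves (b). \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

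Take $t=t_1$ in cases (a) and (b), and $t=t_2$ in case (c). We will use that
\begin{equation}\label{small}
h^{4+d/2}=h^2n^{-1/2}\le h^4t^3\cdot t_1^{d/2},
\end{equation}
where $t_1^{d/2}$ is a negative power of $n$.

\step{1} We construct a random crease $\phi$ and a ripple $\gamma$ carried by it. Let $\chi\ge0$ be smooth and supported in $\{|x|_2<1/2\}$, with $\int\chi^2=1$. Let $w$ be the $d$th derivative of a smooth function supported in $(-1/2,1/2)$, with $\int w^2=1$. Put $W(s)=\int_{-\infty}^s(s-v)|w''(v)|\,dv$.

Let $\theta$ consist of the first $d$ coordinates of a uniform point on the unit sphere of $\R^{2d+1}$. Let $U$ be independent of $\theta$ and uniform on $[-1,1]$. Define
\[\phi(x)=\chi(x)\,t\,W\Bigl(\frac{\theta^\T x-U}t\Bigr),\qquad\gamma(x)=\chi(x)\,t\,w\Bigl(\frac{\theta^\T x-U}t\Bigr).\]

Let $\mathcal T=\{(a,b):|b|\le a\le1\}$. For $(a,b)\in\mathcal T$, the function $aW+bw$ is convex. So $v=a\phi+b\gamma$ is $\chi$ times a convex function whose value and gradient are bounded by $C$ on the support of $\chi$. By the product rule,
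\begin{equation}\label{semi}
|v|\le C,\qquad|\nabla v|_2\le C,\qquad\nabla^2v\succeq-CI,
\end{equation}
uniformly in $t$.

Put $\rho(s)=\int w(v)w(v+s)\,dv$ and $R(z)=\E\rho(\theta^\T z)$. Integration over $U$ gives
\begin{equation}\label{cov}
\E\,\gamma(x)\gamma(x')=\tfrac12t^3\chi(x)\chi(x')\,R\bigl((x-x')/t\bigr).
\end{equation}
We have $|R|\le R(0)=1$. Moreover, $R(z)=0$ for $|z|_2\ge1$. To see this, note that $\theta^\T z/|z|_2$ has density proportional to $(1-v^2)^{d-1}$ on $[-1,1]$, which is a polynomial of degree $2d-2$. The function $v\mapsto\rho(|z|_2v)$ is the derivative of order $2d$ of a function supported in $(-1,1)$, so it is orthogonal to that polynomial.

Consequently, if $\gamma'$ is an independent copy of $\gamma$,
\begin{equation}\label{ortho}
\E\|\gamma\|^2=\tfrac12t^3,\qquad\E\langle\gamma,\gamma'\rangle^2=\iint\{\E\gamma(x)\gamma(x')\}^2\,dx\,dx'\le Ct^{d+6}.
\end{equation}

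\step{2} We reduce the problem to testing. Our priors have $f_0=q+u$, where $q(x)=|x|_2^2/(2d)$ and $u$ is random. Estimating $s_n^\circ$ is equivalent to estimating
\[D=\frac1n\sum_i(y_i-q(X_i))^2-s_n^\circ=\frac1n\sum_i\bigl\{u(X_i)^2+2u(X_i)\eps_i\bigr\}.\]
It suffices to find $\Delta\ge c\,e_n$ and two priors with the following properties.
\begin{enumerate}
\item[(i)] Each prior gives probability $1-o(1)$ to the stated class of models.
\item[(ii)] Each of $D$ and $\sigma^2$ equals a constant plus $o_p(\Delta)$, and the constants under the two priors differ by $\Delta$.
\item[(iii)] The two marginal laws of the data are within $1/4+o(1)$ in total variation.
\end{enumerate}
Indeed, an estimator defines the test that chooses the nearer constant. Outside an event of probability $o(1)$, this test is correct whenever the estimation error is less than $\Delta/4$. By (iii), its two error probabilities sum to at least $3/4-o(1)$.

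\step{3} We prove (a). Place $m=\lfloor1/h\rfloor^d$ disjoint cubes of side $h$ in $\Omega$, with centers $z_j$. Let $\beta=c_0h^2$ for a small constant $c_0$, and put
\[u(x)=\beta\sum_{j=1}^mv_j\bigl((x-z_j)/h\bigr).\]
The $v_j$ are iid and equal zero with probability $1/2$. Otherwise, $v_j$ is a copy of $\phi$ under prior $0$, and a copy of $\phi\pm\gamma$ with an independent fair sign under prior $1$. By (\ref{semi}), $f_0\in\mathcal F_4$ and $|u|\le1$ if $c_0$ is small.

Let $y_i=q(X_i)+\zeta_i$, where $\zeta_i\in\{-1,1\}$ has conditional mean $u(X_i)$. Then $|\eps_i|\le2$, so A3 holds, and (i) follows.

We have $\sigma^2=1-\|u\|^2$ and $D=\|u\|^2+\mathcal O_p(\beta n^{-1/2})$. Under each prior, $\|u\|^2$ has standard deviation at most $C\beta^2h^{d/2}$. By (\ref{ortho}), its two means differ by $\Delta=mh^d\beta^2t^3/4\ge cr_n$. So (ii) follows from (\ref{small}).

For (iii), condition on the cube to which each design point belongs. These labels have the same law under both priors. The cubes are then independent, and observations outside them have the same law under both priors. Consider a cube with $N$ points, whose rescaled positions are $x_1,\dots,x_N$. Relative to uniform positions and fair signs, its data have density
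\[p_k=\E_k\prod_{i\le N}\bigl(1+\beta v(x_i)\zeta_i\bigr)\]
under prior $k$. We have $p_0\ge1/2$, and the products of distinct $\zeta_i$ are orthonormal. Therefore
\[\int\frac{(p_1-p_0)^2}{p_0}\le2\sum_{k\ge1}\binom Nk\beta^{2k}\|M_k\|^2,\qquad M_k=\E_1v^{\otimes k}-\E_0v^{\otimes k}.\]

Averaging over the sign shows that $2M_k$ is the sum, over nonempty $S\subset\{1,\dots,k\}$ of even size, of the functions $\E\prod_{i\in S}\gamma(x_i)\prod_{i\notin S}\phi(x_i)$. With an independent copy $(\phi',\gamma')$, such a function has squared norm
\[\E\langle\gamma,\gamma'\rangle^{|S|}\langle\phi,\phi'\rangle^{k-|S|}\le C^k\E\langle\gamma,\gamma'\rangle^2 .\]
So $M_1=0$, and $\|M_k\|^2\le C^kt^{d+6}$ by (\ref{ortho}).

Also, $\E\binom Nk\le(nh^d)^k/k!$, $\ nh^d\beta^2=c_0^2$, and $mt^{d+6}\le1$. The Kullback--Leibler divergence adds over the cubes and is bounded by the chi-square divergence in each. It is thus at most $2\sum_{k\ge2}(Cc_0^2)^k/k!$. For small $c_0$, Pinsker's inequality gives (iii).

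\step{4} In cases (b) and (c) the error variance cannot depend on $x$, so we need different priors. We first match moments on $\mathcal T$. Let $K=\lceil\log n\rceil$ and $\kappa=1/(8K^4)$.

Markov's polynomial inequality, applied twice, gives $|p''(0)|\le4K^4\max_{[0,1]}|p|$ for univariate $p$ of degree at most $K$. Apply this along the three segments from the origin to $(1,1)$, $(1,-1)$ and $(1,0)$, and use
\[\partial_b^2=\tfrac12(\partial_a+\partial_b)^2+\tfrac12(\partial_a-\partial_b)^2-\partial_a^2 .\]
We obtain $\kappa|\partial_b^2F(0,0)|\le\max_{\mathcal T}|F|$ for every polynomial $F(a,b)$ of total degree at most $K$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $\mathcal T$ with $|\nu|(\mathcal T)\le1$ and
\begin{equation}\label{match}
\int F\,d\nu=\kappa\,\partial_b^2F(0,0)\qquad\mbox{for all such }F .
\end{equation}
Since $\nu(\mathcal T)=0$, we can write $\nu=\mu_1-\mu_0$ for probability measures $\mu_0,\mu_1$ on $\mathcal T$. Put $\mu_\lambda=\mu_0+\lambda\nu$ for $\lambda\in[0,1]$.

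\step{5} We define a path of priors. Let $\beta=c_0h^2/K$ and $\Delta=\kappa\beta^2t^3\ge c\,e_n$. Take a Poisson process of centers $z_j$ on $Q=[-1,2]^d$ with intensity $h^{-d}$. Give each center independent marks: a copy $(\phi_j,\gamma_j)$ of $(\phi,\gamma)$, and $(a_j,b_j)\sim\mu_\lambda$. Under prior $\lambda$,
\[u(x)=\beta\sum_j(a_j\phi_j+b_j\gamma_j)\bigl((x-z_j)/h\bigr),\qquad\sigma^2=2-\lambda\Delta .\]
We use the priors $\lambda=0$ and $\lambda=1$.

A cube of side $h$ contains more than $K$ centers with probability at most $1/K!$, and $K!$ grows faster than every power of $n$. So with probability $1-o(1)$, every point lies in the supports of at most $CK$ terms. By (\ref{semi}), we then have $f_0\in\mathcal F_4$ for small $c_0$. This proves (i).

Let $N_*$ be the number of ordered pairs $i\ne j$ with $|X_i-X_j|_2<ht$. From now on we condition on a design satisfying
\begin{equation}\label{design}
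\mbox{every cube of side $h$ contains at most $Cnh^d$ points},\qquad h^8t^6N_*\le K .
\end{equation}
The uniform design does so with probability $1-o(1)$. The first part follows from Chernoff's bound. The second follows from Markov's inequality, since $\E N_*\le Cn^2(ht_1)^d=Ch^{-8}t_1^{-6}$ by (\ref{balance}). The grid also satisfies (\ref{design}) for large $n$. For $d\le7$ it obeys the same bound on $N_*$. For $d\ge8$ we have $ht=n^{-1/d}$, so $N_*=0$.

\step{6} We verify (ii), which is immediate for $\sigma^2$. For $x\in\Omega$, Campbell's formulas give
\[\E_\lambda u(x)=\beta\,\E_\lambda\!\int(a\phi+b\gamma),\qquad\var_\lambda u(x)=\beta^2\,\E_\lambda\|a\phi+b\gamma\|^2 .\]
By (\ref{match}), the mean does not depend on $\lambda$. The variance increases by $2\kappa\beta^2\E\|\gamma\|^2=\Delta$ from $\lambda=0$ to $\lambda=1$. Hence $\E_1D-\E_0D=\Delta$.

Moreover, $\E_\lambda u(x)^4\le C\beta^4$, and $u(x)$ and $u(x')$ are independent when $|x-x'|_2>h$. By (\ref{design}), $\var_\lambda D\le C(\beta^4h^d+\beta^2/n)$. This is $o(\Delta^2)$ by (\ref{small}).

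\step{7} We verify (iii). Let $p_\lambda$ be the marginal density of $y=(y_1,\dots,y_n)$ given the design. It is a location mixture of Gaussian densities with covariance $(2-\lambda\Delta)I\succeq I$. For $z\in Q$, let $\Phi_z$ and $\Gamma_z$ be the random vectors with entries $\beta\phi((X_i-z)/h)$ and $\beta\gamma((X_i-z)/h)$.

We differentiate in $\lambda$. Given $k$ centers, differentiation of the product law of their marks gives $k$ equal terms, in each of which one $\mu_\lambda$ is replaced by $\nu$. After summation against the Poisson weights, the other $k-1$ centers again form the original process. The dependence through $\sigma^2$ is given by the heat equation. Thus
\begin{equation}\label{derivative}
\partial_\lambda p_\lambda(y)=h^{-d}\int_Q\E\int p_\lambda(y-a\Phi_z-b\Gamma_z)\,\nu(da,db)\,dz-\frac\Delta2\sum_i\partial_i^2p_\lambda(y),
\end{equation}
where $\E$ averages over $(\theta,U)$.

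Expand $p_\lambda(y-v)$ to order $K$ in $v=a\Phi_z+b\Gamma_z$. The $k$th Hermite polynomial has Gaussian $L^2$ norm $\sqrt{k!}$, so the directional derivatives satisfy $\int|\partial_v^kp_\lambda|\le|v|_2^k\sqrt{k!}$. By (\ref{design}), $|v|_2^2\le C\beta^2nh^d\le1$. The Taylor remainder therefore has $L^1$ norm at most $1/\sqrt{(K+1)!}$. Its total contribution to (\ref{derivative}) is at most $3^dh^{-d}/\sqrt{(K+1)!}=o(1)$ in $L^1$.

By (\ref{match}), the Taylor polynomial integrates against $\nu$ to $\kappa\sum_{i,j}\Gamma_{z,i}\Gamma_{z,j}\partial_i\partial_jp_\lambda$. By (\ref{cov}), its contribution to (\ref{derivative}) is $\frac\Delta2\sum_{i,j}R_{ij}\partial_i\partial_jp_\lambda$, where
\[R_{ij}=R\Bigl(\frac{X_i-X_j}{ht}\Bigr)\int\chi(x)\,\chi\Bigl(x+\frac{X_i-X_j}h\Bigr)dx .\]
Since $R_{ii}=1$, the diagonal terms cancel the last term of (\ref{derivative}) exactly. Off the diagonal, $|R_{ij}|\le1$ and at most $N_*$ entries are nonzero. With iid standard normal $\xi_i$, we conclude that
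\[\int|\partial_\lambda p_\lambda|\le\frac\Delta2\,\E\Bigl|\sum_{i\ne j}R_{ij}\xi_i\xi_j\Bigr|+o(1)\le\Delta\sqrt{N_*}+o(1)\le CK^{-11/2}+o(1),\]
uniformly in $\lambda$ and in the designs satisfying (\ref{design}). Integration over $\lambda$ gives $\int|p_1-p_0|\to0$. This proves (iii), and hence (b) and (c). \qed

\section{Proofs of Theorems \ref{thm:sigma} and \ref{thm:C}}\label{app:cons}

\step{1} If A1 and A2 hold for some $M$, they hold with $\log n$ in place of $M$ for large $n$. Theorem \ref{thm:upper}(a) then gives
\begin{equation}\label{adaptive}
\hat s_n-s_n^\circ=\mathcal O_p(\bar r_n\log^3n).
\end{equation}
For $d\le7$ this is $o_p(n^{-1/2})$, and the central limit theorem for $s_n^\circ$ proves Theorem \ref{thm:sigma}(b). Part (c) follows from Theorem \ref{thm:lower}, since $\sqrt n\,e_n\to\infty$ for $d\ge8$.

The upper bound in (a) follows from Theorem \ref{thm:upper}(b) and $\E|s_n^\circ-\sigma^2|\le CM^2n^{-1/2}$. The lower bound combines Theorem \ref{thm:lower}(a) with the usual two-point bound for $f_0=0$ and Gaussian errors of variance $1$ or $1+cn^{-1/2}$.

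\step{2} Write $\langle\eps,u\rangle_n=n^{-1}\sum_i\eps_iu(X_i)$. We claim that, uniformly over $u=f-f_0$ with $f\in\mathcal F$ and $J(f)\le J(f_0)$,
\begin{equation}\label{offset}
2|\langle\eps,u\rangle_n|\le\tfrac12\|u\|_n^2+\mathcal O_p(\delta_n^2).
\end{equation}
Split $u$ into its empirical mean and a centered part. These are orthogonal, and (\ref{offset}) holds for constants with remainder $\mathcal O_p(1/n)$. So we may assume that $u$ is centered. Then $f\in\mathcal F_{M'}$ for a fixed $M'$, on which constants may now depend.

Let $u'$ be the nearest point to $u$ in an $h^2$-net of $\mathcal F_{M'}-f_0$ for the supremum norm. A union bound gives
\[2|\langle\eps,u'\rangle_n|\le\tfrac14\|u'\|_n^2+\mathcal O_p(h^{-d}/n)\le\tfrac12\|u\|_n^2+\mathcal O_p(h^4).\]
Chaining \citep[Chapters 3 and 8]{vdG2000} with the entropy bound of \cite{Bronshtein1976} gives
\[\E\sup|\langle\eps,u-u'\rangle_n|\le C\inf_{0\le a\le h^2}\Bigl\{a+n^{-1/2}\int_a^{h^2}v^{-d/4}\,dv\Bigr\}\le C\delta_n^2 .\]
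Since $h^4\le\delta_n^2$, this proves (\ref{offset}).

\step{3} When $f_0$ is feasible, $J(\hat f_n)\le J(f_0)$. Expanding the square and using (\ref{offset}), we get
\begin{equation}\label{sandwich}
\tfrac12\|\hat f_n-f_0\|_n^2-\mathcal O_p(\delta_n^2)\le\frac1n\sum_i(y_i-\hat f_n(X_i))^2-s_n^\circ\le\tfrac32\|\hat f_n-f_0\|_n^2+\mathcal O_p(\delta_n^2).
\end{equation}
In Theorem \ref{thm:C}(a), the error in (\ref{adaptive}) is $o_p(h^4)$. So $s_n^\circ\le s_n\le s_n^\circ+2h^4$ with probability tending to one, and the first inequality in (\ref{sandwich}) proves the claim.

In (b), feasibility and the central limit theorem force $\sqrt n(s_n-\sigma^2)\to\infty$. Hence $\sqrt n(s_n-s_n^\circ)\to\infty$ in probability. If $\hat f_n$ is constant, its loss is at least the empirical variance of the $f_0(X_i)$, which has a positive limit. Otherwise the constraint of Problem (C) holds with equality, since a slightly smaller multiple of $\hat f_n$ would be feasible if it did not. The second inequality in (\ref{sandwich}) then proves the claim, because $\sqrt n\,\delta_n^2\to0$ for $d\le3$. \qed

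\end{appendices}

\end{document}
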